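# The Dimension-free Guarantee of Conic Descent Can Be Improved by Θ(log² k) Iterations and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic descent minimizes a convex function with an $L$-Lipschitz gradient over a proper cone. After $k$ iterations its error is at most $2L\|x^\star\|^2/(k+2)$, in every norm and every dimension. We show that the best possible guarantee of this generality is
$$\frac{2L\|x^\star\|^2}{k+\Theta(\log^2 k)}.$$
It is attained by a variant that knows $L$, needs no bound on $\|x^\star\|$, and uses one gradient and one linear subproblem per iteration. We prove a matching lower bound for each resource separately, against all randomized methods. The bound on subproblems holds in a specially constructed norm, even when the objective is known. The bound on gradients holds on the nonnegative orthant with the $\ell_1$ norm, and on the positive semidefinite cone with the trace norm and a rank-one solution. Both lower bounds use dimension at least exponential in $k$.

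## 1 Introduction

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in K, \tag{1}$$
where $K\subset\mathbf R^n$ is a proper convex cone. We call an instance *admissible* if $f$ is convex on $\mathbf R^n$, has an $L$-Lipschitz gradient with respect to a norm $\|\cdot\|$, and has no nonzero direction of recession in $K$. We write $x^\star$ for a solution and $p^\star$ for the optimal value.

The conic descent method (CD) of Duchi, Hinder, Naber and Ye [4] rescales its iterate, solves the subproblem
$$\text{minimize } c^\top v\quad\text{subject to } v\in K,\ \|v\|\le 1 \tag{2}$$
with $c$ equal to the gradient, and steps along the solution. An optional greedy step may then lower the objective further. Their Theorem 1 gives
$$f(x_k)-p^\star\le \frac{2L\|x^\star\|^2}{k+2}. \tag{3}$$
Nothing in (3) depends on the cone, the norm or the dimension. We determine, up to a constant factor, how many iterations a better method can save while keeping this generality.

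**Prior work on rates over cones** Earlier $O(1/k)$ guarantees [7, 13] had larger or geometry-dependent constants. Li and Giannakis [12] add momentum to CD and subtract a nonnegative, trajectory-dependent term from (3). For conditional gradient in a Euclidean norm, the numerical worst-case bounds in [15] are two to three times smaller than the standard bound. These results might suggest that the constant 2 in (3) is an artifact of the analysis.

**Prior work on lower bounds** Jaggi [8] and Lan [11] use sparsity to show that the order $1/k$ is optimal for linear minimization methods. Grimmer and Liu [5] construct feasible sets that reveal one coordinate per linear minimization. Guzmán and Nemirovski [6] prove a lower bound of order $1/(k\log n)$ for $k\le n$ gradient evaluations on a box, using a local smoothing of a maximum of affine functions. None of these results identifies the leading constant in (3). Drori [3] finds the exact complexity of unconstrained Euclidean minimization, where the rate is $1/k^2$.

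**Contributions**

- We give a variant of CD that replaces $k+2$ in (3) by $k+\Omega(\log^2k)$. It uses $L$, but neither $\|x^\star\|$ nor the horizon $k$.
- We show that no method solving $k$ subproblems can guarantee a denominator larger than $k+O(\log^2k)$ in all norms, even if it knows $f$.
- We prove the same limit for $k$ gradient evaluations on the orthant with the $\ell_1$ norm in high dimension, even if computation with $K$ is free.
- We carry the algorithm and the gradient lower bound over to the memory-efficient semidefinite setting of [4].

**Notation** The dual norm is $\|\cdot\|_*$ and the convex conjugate of $f$ is $f^*$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. We write $e_i$ for coordinate vectors, $\mathbf 1$ for the all-ones vector, and $[N]=\{1,\dots,N\}$.

## 2 Algorithm

Algorithm 1 runs in phases of doubling length. Within a phase, each linear objective includes a small multiple of every earlier one.

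---
**Algorithm 1** Conic descent with recycled subproblems

1. $x_0=0$
2. **for** $t=1,2,3,\dots$ **do**
3. $\quad$ **if** $t\in\{1,2,4,8,\dots\}$ **then** $m\leftarrow t$, $u\leftarrow0$
4. $\quad y_t=\frac{t-1}{t+1}x_{t-1}$
5. $\quad c_t=t\nabla f(y_t)+u$, then $u\leftarrow u+c_t/(2m)$
6. $\quad$ find a solution $v_t$ of (2) with $c=c_t$
7. $\quad z_t=\dfrac{-c_t^\top v_t}{2Lb_t}\,v_t$, where $b_t=\left(1+\frac1{2m}\right)^{t-m}$
8. $\quad x_t=y_t+\frac2{t+1}z_t$
9. **end for**

---

Since $0$ is feasible in (2), we have $c_t^\top v_t\le0$, so all iterates lie in $K$. The predetermined rescaling in line 4 is familiar from relaxed greedy algorithms [1], and combinations of past gradients appear in [11, 12]. Here the recycling serves a specific purpose: either new directions stay nearly optimal for old subproblems, or the method makes extra progress.

## 3 Theory

Throughout, $C_1$ and $C_2$ are positive absolute constants.

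### 3.1 An improved guarantee

The following theorem is proved in Appendix A.

**Theorem 1.** *On every admissible instance and for every $k\ge2$, Algorithm 1 satisfies*
$$f(x_k)-p^\star\le\frac{2L\|x^\star\|^2}{k+C_1\log^2k}.$$

If a phase of length $m$ makes little extra progress, then averages of its gradients over adjacent intervals are separated, on average, at $\Omega(\log m)$ scales. Strong convexity of $f^*$ turns each scale into a constant saving. There are about $\log k$ phases, which gives $\log^2k$. The passage from a triangular array to a separated dyadic tree is an idea from Banach space theory [9].

### 3.2 Lower bounds

A *method* may be adaptive and randomized, and may compute without limit. It knows the norm, $L$, the budget $k$, and a bound $D\ge\|x^\star\|$. Put
$$\mathcal B_k=\frac{2LD^2}{k+C_2\log^2k}.$$

**Counting subproblems** Suppose that the method knows $f$ and learns about $K$ only through an oracle that solves (2). Appendix B sets up both lower bounds, and Appendix C proves the first.

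**Theorem 2.** *For all $k\ge2$ and $L,D>0$, there are a dimension, a norm, a function $f$, and finitely many cones with exact oracles for (2), with the following properties. Each cone gives an admissible instance with $\|x^\star\|\le D$. For every method making at most $k$ oracle calls, there is a cone on which, with probability at least $0.99$, its output $x$ is infeasible or satisfies $f(x)-p^\star\ge\mathcal B_k$.*

This covers exact line searches, momentum, and a greedy step that minimizes $f$ over the conic hull of all directions found so far.

**Counting gradients** Now suppose that the method knows $K$ and learns about $f$ by querying $(f(x),\nabla f(x))$ at arbitrary points of $\mathbf R^n$. The next theorem is proved in Appendix D.

**Theorem 3.** *For all $k\ge2$ and $L,D>0$, there are an $n$ and finitely many admissible instances with $K=\mathbf R^n_+$, the $\ell_1$ norm, and $\|x^\star\|_1\le D$, with the following property. For every method making at most $k$ queries, there is an instance on which its output $x$ satisfies $f(x)-p^\star\ge\mathcal B_k$ with probability at least $0.99$.*

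Here we must smooth a maximum without revealing its later pieces and without losing a constant factor in curvature. We do this with a log-sum-exp in which some terms are *subtracted*. The subtraction cancels the information about later pieces, and a regrouping of the terms shows that the function is still convex.

Together, the theorems show that the minimax error over all norms and dimensions is $2LD^2/(k+\Theta(\log^2k))$, whether one counts subproblems, gradients, or both.

**Scope** The constants are far apart, so Theorem 1 makes no claim of a practical speedup. Both lower bounds use dimension at least exponential in $k$. For Theorem 3 this is necessary, since acceleration achieves $O(LD^2\log n/k^2)$ in the $\ell_1$ geometry [14]. For CD itself, dimension $k+O(1)$ suffices (see the remark in Appendix D). We claim no lower bound for the Euclidean norm or for quadratic objectives.

## 4 Consequences for the positive semidefinite cone

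Consider minimizing $f(\mathcal G(X)-g)$ over $X\in\mathbf S^n_+$ with the trace norm, where $\mathcal G:\mathbf S^n\to\mathbf R^q$ is linear.

**Memory** In Algorithm 1, both $c_t$ and $u$ lie in the range of the adjoint $\mathcal G^*$, so they can be stored in $\mathbf R^q$. Subproblem (2) is a minimum eigenvector computation. Each iteration rescales $X$ and adds a positive semidefinite matrix of rank at most one. The auxiliary variable and the $r$-column sketch of [4] therefore apply, and the stored state has size $O(q+nr)$.

**Greedy steps** For $f$ from Theorem 3, consider $X\mapsto f(\operatorname{diag}X)$. It is $L$-smooth in the trace norm, because that norm dominates $\|\operatorname{diag}X\|_1$. A query to it is simulated by one query to $f$. If $w_i=\sqrt{x_i^\star}$, then $ww^\top$ is a solution of trace at most $D$.

Thus Theorem 3 also holds on $\mathbf S^n_+$, with $q=n$ and a rank-one solution. In particular, Burer–Monteiro steps of any rank cannot improve the constant in (3) once their function and gradient evaluations are counted.

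## Broader Impact

This work is theoretical. It shows that a substantially better worst-case guarantee for conic descent must use more information about the norm, the dimension or the objective.

## A Proof of Theorem 1

We use the following standard duality (see [10]).

**Fact 1.** *A closed proper convex function is finite and $L$-smooth if and only if its conjugate is $1/L$-strongly convex in the dual norm.*

If $x^\star=0$, then $\nabla f(0)$ lies in the dual cone and all iterates are zero. Otherwise, shift and scale so that $p^\star=0$ and $L=\|x^\star\|=1$. Define
$$g_t=\nabla f(y_t),\qquad \ell_t(z)=f(y_t)+g_t^\top(z-y_t),\qquad q_t(z)=t\ell_t(z)+\|z\|^2-1,$$
$$A_t=t(t+1)/2,\qquad E_t=t-A_tf(x_t).$$
We have $A_tx_t=A_{t-1}x_{t-1}+tz_t$, and smoothness gives
$$A_tf(x_t)\le A_t\ell_t(x_t)+\|z_t\|^2. \tag{4}$$
Since $\ell_t\le f$, it follows that $E_t-E_{t-1}\ge-q_t(z_t)$. If $E_k\ge0$, then
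$$f(x_k)=\frac{2(k-E_k)}{k(k+1)}\le\frac2{k+1+E_k}. \tag{5}$$
It remains to bound $E_k$ from below.

**Accounting within a phase** Fix $m=2^j$, and let all indices range over $\{m,\dots,2m-1\}$. Put
$$M_t=q_t+\frac1{2m}\sum_{s<t}M_s.$$
Then $M_t(z)$ equals $c_t^\top z+b_t\|z\|^2$ plus a constant. For $z\in K$ we have $c_t^\top z\ge\|z\|\,c_t^\top v_t$. Completing the square and using $b_t\ge1$ gives
$$M_t(z)-M_t(z_t)\ge(\|z\|-\|z_t\|)^2.$$
Set $a_t=-M_t(z_t)$ and $u_{st}=M_s(z_t)-M_s(z_s)\ge0$. By induction, $M_t(x^\star)\le q_t(x^\star)\le0$. Hence
$$a_t\ge-t\ell_t(x^\star)+(\|z_t\|-1)^2, \tag{6}$$
where both terms on the right are nonnegative. Moreover,
$$E_t-E_{t-1}\ge-q_t(z_t)=a_t+\frac1{2m}\sum_{s<t}(u_{st}-a_s). \tag{7}$$
The sum of the right side over any initial segment of the phase is nonnegative. Thus $E_k$ is at least its value at the end of the previous phase, and $E_k\ge0$ for all $k$. Summing over the whole phase gives
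$$G:=E_{2m-1}-E_{m-1}\ge\Sigma/2,\qquad\text{where }\ \Sigma:=\sum_ta_t+\frac1m\sum_{s<t}u_{st}.$$

We claim that $G\ge\lfloor j/2\rfloor/2304$ for all $j$ larger than an absolute constant. Summing over completed phases then gives $1+E_k\ge C_1\log^2k$, and (5) proves the theorem.

To prove the claim we may assume $G\le j$, so that $\Sigma\le2j$. Each increment in (7) is at least $-\Sigma/(2m)$. Therefore
$$E_s-E_r\le G+\Sigma/2\le2j\qquad(r<s). \tag{8}$$
Also, $\sum_{s<t}|M_s(z_t)|\le\sum_{s<t}(u_{st}+a_s)\le m\Sigma$. The definition of $M_s$ then gives
$$\sum_{s<t}|q_s(z_t)|\le\tfrac32m\Sigma\le3mj. \tag{9}$$

**Separation of averaged gradients** Let $w$ be a power of two with $\sqrt m\le w\le m/2$. Below, $o(\cdot)$ refers to $j\to\infty$, uniformly in $w$ and in the instance.

Partition the phase into intervals of length $2w$. Consider one such interval $B$, with left half $I$, right half $J$, and $r=\max I$. Put
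$$\theta_t=\big|\|z_t\|^2-1\big|,\qquad p=\sum_{t\in J}t(z_t-x^\star).$$
By (6) and Cauchy–Schwarz, $\sum_{t\in J}\theta_t\le\Sigma+2\sqrt{w\Sigma}=o(w)$. In particular, $\|p\|\le2m\sum_{t\in J}(2+\theta_t)\le5mw$ for large $j$.

Any two indices in the phase have ratio at most 2. Hence the definition of $q_s$ and (6) give
$$|t\ell_s(z_t)|\le2|q_s(z_t)|+2\theta_t,\qquad 0\le-t\ell_s(x^\star)\le2a_s. \tag{10}$$
For $s\in J$, inequalities (4), (8) and $\ell_s\le f$ give
$$\sum_{t=r+1}^st\ell_s(z_t)=A_s\ell_s(x_s)-A_r\ell_s(x_r)\ge s-r-2j-1-\theta_s. \tag{11}$$
Now expand $g_s^\top p=\sum_{t\in J}t(\ell_s(z_t)-\ell_s(x^\star))$. Bound the terms $t\ell_s(z_t)$ with $t\le s$ by (11), and all other terms by (10). Writing $\bar g_I,\bar g_J$ for the averages of $g_s$ over $I$ and $J$, we obtain
$$w(\bar g_J-\bar g_I)^\top p\ge\frac{w^2}2-o(w^2)-2\sum_{s,t\in B,\ s<t}|q_s(z_t)|.$$
By (9), the last sum has average at most $6wj=o(w^2)$ over the $m/(2w)$ intervals. So for large $j$, the average of $\|\bar g_J-\bar g_I\|_*$ is at least $1/(12m)$. The average of its square is then at least $1/(144m^2)$.

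**Summing over scales** Let $\Psi(g)=f^*(g)-g^\top x^\star$, which is nonnegative because $f(x^\star)=0$. By (6), $\Psi(g_s)=-\ell_s(x^\star)\le a_s/m$. By Fact 1, for a dyadic interval $B=I\cup J$ of any length,
$$\tfrac12\Psi(\bar g_I)+\tfrac12\Psi(\bar g_J)\ge\Psi(\bar g_B)+\tfrac18\|\bar g_J-\bar g_I\|_*^2.$$
Average this at each scale and telescope. There are $\lfloor j/2\rfloor$ scales with $\sqrt m\le w\le m/2$, so
$$\frac\Sigma{m^2}\ge\frac1m\sum_s\Psi(g_s)\ge\frac{\lfloor j/2\rfloor}{1152\,m^2}.$$
Since $G\ge\Sigma/2$, the claim follows. ∎

## B Preliminaries for the lower bounds

**Fact 2.** *Suppose that a convex function $F$ has a locally Lipschitz gradient, and that $v^\top\nabla^2F\,v\le L$ almost everywhere for every $v$ in a compact spanning set $S$. Then $F$ is $L$-smooth in the norm with unit ball $\operatorname{conv}(S\cup-S)$.*

Indeed, $v\mapsto(v^\top\nabla^2F\,v)^{1/2}$ is a seminorm, so the bound extends from $S$ to the unit ball.

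**Parameters** Let $J=2^{17}$ and $\mu=M\log k$, where $M$ is a sufficiently large absolute constant. From now on, $o(\cdot)$ refers to $M\to\infty$, uniformly in $k\ge2$ and in all indices. Constants in $O(\cdot)$ may depend on $J$ but not on $M$ or $k$.

Let $t_0$ be the power of 4 in $[\mu^2,4\mu^2)$. Let $T-1$ be the least multiple of $J$ that is at least $k+1$. For $1\le t\le T$, define
$$\bar t=t+t_0-1,\qquad r_t=\bar t+3\mu\log\bar t,\qquad d_t=\frac2{r_t},\qquad h_t=\frac2{r_t+\mu}.$$
Put $\epsilon=h_T$. For $t<T$, put
$$\beta_t=1-\frac{d_{t+1}}{d_t},\qquad \kappa_t=\frac{d_t^2}{2(h_t-h_{t+1})}=\frac{(r_t+\mu)(r_{t+1}+\mu)}{r_t^2(r_{t+1}-r_t)}.$$
We have $r_t=(1+o(1))\bar t$ and $r_{t+1}-r_t=1+(3+o(1))\mu/\bar t$. Consequently,
$$d_t=\frac{2+o(1)}{\bar t},\quad\beta_t=\frac{1+o(1)}{\bar t},\quad d_t-h_t=\frac{(2+o(1))\mu}{\bar t^{\,2}},\quad\kappa_t=1-\frac{(1+o(1))\mu}{\bar t}. \tag{12}$$
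Also $2/\epsilon\le k+5\mu^2$, and both $\log T$ and $\log(1/\epsilon)$ are $o(\mu)$.

It suffices to construct instances with
$$L\le1+2\epsilon,\qquad\|x^\star\|\le1+2\epsilon,\qquad\text{error at least }\epsilon-2\epsilon^3. \tag{13}$$
After rescaling the function and its argument to the prescribed $L$ and $D$, the error is at least
$$LD^2\frac{\epsilon-2\epsilon^3}{(1+2\epsilon)^3}\ge\frac{2LD^2}{2/\epsilon+14}\ge\mathcal B_k$$
for a suitable $C_2$.

**Hiding a path** The next lemma adapts the random embedding argument of [2, 16] to a tree. Let $\omega$ be uniform on $[N]^H$, where $H\ge k+1$, and let $\omega(t)$ be its prefix of length $t$. Fix a map $x\mapsto z(x)$, independent of $\omega$, whose values are vectors indexed by words of length at most $H$. Call $x$ *$t$-blind* if
$$\sum_{i=t}^Hz_{\omega(i)}(x)^2\le\zeta^2\|z(x)\|_2^2.$$

**Lemma 1.** *Suppose that for each $t\le k$, some function of $(x,\omega(t))$ equals the oracle's answer whenever $x$ is $t$-blind. If $N\ge100(k+1)/\zeta^2$, then the output of any $k$-query method is $(k+1)$-blind with probability at least $0.99$.*

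*Proof.* Simulate the method, answering its $t$th query with the $t$th function, and regard its output as query $k+1$. Query $t$ depends only on the random seed and $\omega(t-1)$. Given these, the left side of the blindness condition has expectation at most $\|z(x)\|_2^2/N$. By Markov's inequality and a union bound, with probability at least $0.99$ query $t$ is $t$-blind for every $t$. On this event the simulation agrees with the true run. ∎

By averaging, for each method the conclusion also holds for some fixed $\omega$.

## C Proof of Theorem 2

Index coordinates by words over $[N]$ of length at most $T$, including the empty word $\varnothing$. Put $h_{T+1}=0$ and $\Delta_t=h_t-h_{t+1}$. By (12), $\Delta_t\ge d_t^2/2$ for all $t\le T$. For $\omega\in[N]^T$, define
$$v_t^\omega=e_\varnothing+\sum_{s<t}\beta_se_{\omega(s)}+e_{\omega(t)}\qquad(t\le T),$$
$$\ell_t^\omega(x)=h_t-d_1x_\varnothing+\sum_{s<t}d_sx_{\omega(s)}\qquad(t\le T+1).$$
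Since $d_s\beta_s=d_s-d_{s+1}$, the slope of $\ell_p^\omega$ along $v_t^\omega$ is $-d_p$ for $p\le t$ and zero for $p>t$.

**A function for each path** Fix $\omega$. For $p\le T$, let $\mathcal T_p$ be the set of words that first differ from $\omega$ at position $p$. Define
$$H_p(x)=\max\Big\{\sum_{\nu\in\mathcal T_p}\big(\pi_\nu d_{|\nu|}x_\nu-(1+d_p)\Delta_{|\nu|}\pi_\nu^2\big)\ :\ 0\le\pi_\nu\le1,\ \sum_\nu\pi_\nu\le T\Big\},$$
$$U_p=\ell_p^\omega+d_ph_p+H_p.$$
Set $V_{T+1}=\ell_{T+1}^\omega$ and
$$V_p=d_p^2\log\big(e^{U_p/d_p^2}+e^{V_{p+1}/d_p^2}\big),\qquad F^\omega=V_1.$$

By Fact 1, $H_p$ is $1/(1+d_p)$-smooth in the Euclidean norm. Its gradient has Euclidean norm at most $\sqrt T$. Hence $F^\omega$ is convex and $B$-smooth in the Euclidean norm, for some $B$ independent of $N$. We need three more properties.

*(a) $F^\omega\ge\ell_t^{\omega'}$ for all $t$ and $\omega'$.*

The function $F^\omega$ dominates $V_{T+1}$ and every $U_p$. This proves the claim when $\omega'(t-1)=\omega(t-1)$. Otherwise, let $p<t$ be the first position where the paths differ, and let $\pi$ be the indicator of $\omega'(p),\dots,\omega'(t-1)$. Since $\sum_{s\ge p}\Delta_s=h_p$, this choice shows that $U_p\ge\ell_t^{\omega'}$.

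*(b) $F^\omega(v_T^\omega)\le\epsilon^3$.*

At this point, $V_{T+1}=0$, and (12) gives $U_p=h_p-d_p+d_ph_p\le-\mu d_p^2/3$. Thus $0\le V_p\le V_{p+1}+e^{-\mu/3}$. Finally, $Te^{-\mu/3}\le\epsilon^3$.

*(c) The second derivative of $F^\omega$ along any $v=v_t^{\omega'}$ is at most 1.*

If $\omega'(t)=\omega(t)$, every $U_p$ is affine along $v$, with slope $-d_p$ or 0, and $V_{T+1}$ has slope 0.

Otherwise, let $q\le t$ be the first position where the paths differ. The slope of $\ell_p^\omega$ is then $-d_{\min(p,q)}$, and $H_p$ is constant along $v$ for $p\ne q$. In particular, $V_p$ is affine along $v$ for $p>q$. The slope of $H_q$ lies between 0 and $\sum_{s=q}^{t-1}d_s\beta_s+d_t=d_q$. By (12), its second derivative is at most
$$\frac{1+\sum_{s\ge q}\beta_s^2}{1+d_q}\le1.$$

In both cases, for each $p$, the slopes of $U_p$ and $V_{p+1}$ differ by at most $d_p$, and at least one of these two functions is affine along $v$. Let $w$ be the weight of $U_p$ in the log-sum-exp. Backward induction gives, almost everywhere,
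$$V_p''=wU_p''+(1-w)V_{p+1}''+w(1-w)\frac{(U_p'-V_{p+1}')^2}{d_p^2}\le\max(w,1-w)+w(1-w)\le1.$$

**One objective for all paths** Let $\tau>0$ be sufficiently small in terms of $k$. Let $\mathbb B$ be the Euclidean unit ball of the subspace $\{x_\varnothing=0\}$. Give the space the norm whose unit ball is the convex hull of all the sets $\pm(v_t^\omega+\tau\mathbb B)$. Then $|x_\varnothing|\le\|x\|$. By (c) and Fact 2, every $F^\omega$ is $(1+\tau\sqrt B)^2$-smooth in this norm.

Let $F$ be the greatest convex function below all the $F^\omega$. By (a), it is finite and dominates every $\ell_t^\omega$. Its conjugate is $\max_\omega(F^\omega)^*$. A maximum preserves strong convexity, so $F$ is also $(1+\tau\sqrt B)^2$-smooth. Thus
$$f(x)=F(x)+\frac\epsilon2(x_\varnothing-1)^2$$
is $(1+2\epsilon)$-smooth. Neither $f$ nor the norm depends on $\omega$.

**The cones** Put $\rho_t=\tau(T+1-t)/T$, and let $K_\omega$ be the conic hull of the balls $v_t^\omega+\rho_t\mathbb B$, $t\le T$. This cone is proper, and $\|x\|=x_\varnothing$ on it. Its points have the form
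$$x=m\Big(\sum_t\lambda_tv_t^\omega+w\Big),$$
where $m\ge0$, $\lambda$ is a probability vector, and $w\in\tau\mathbb B$. The minorants $\ell_{T+1}^\omega$ and $\ell_T^\omega$ give
$$f(x)\ge\max(0,\epsilon-m\lambda_T)-m\tau\sqrt T+\frac\epsilon2(m-1)^2. \tag{14}$$
Hence the instance is admissible. By (b), $p^\star\le\epsilon^3$. For small $\tau$, (14) then forces $\|x^\star\|\le1+2\epsilon$.

**The oracle** Let $z(c)$ be $c$ with its $\varnothing$ coordinate set to zero. The minimum of $c^\top v$ on ball $s$ is $c^\top v_s^\omega-\rho_s\|z(c)\|_2$. The oracle selects the first ball attaining the least value. If that value is negative, it returns the minimizer on that ball, taking the center when $z(c)=0$. Otherwise it returns zero. This solves (2) exactly.

Take $\zeta=\tau/(3T)$. For $s>t$, the vector $v_s^\omega-v_t^\omega$ has Euclidean norm at most 2 and is supported on $\omega(t),\dots,\omega(T)$. So if $c$ is $t$-blind,
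$$|c^\top(v_s^\omega-v_t^\omega)|\le2\zeta\|z(c)\|_2\le(\rho_t-\rho_s)\|z(c)\|_2.$$
The oracle therefore selects one of the first $t$ balls, and its answer depends only on $c$ and $\omega(t)$.

By Lemma 1, for large $N$ the output is $(k+1)$-blind with probability at least $0.99$. If it is also feasible, then
$$m(\lambda_T-\tau)\le x_{\omega(T)}\le\zeta\|x\|_2\le3\zeta m,$$
so $m\lambda_T\le2\tau m$. For small $\tau$, (14) gives $f(x)\ge\epsilon-\epsilon^3$. This proves (13). ∎

## D Proof of Theorem 3

We first prove a convexity lemma, then construct a function of $T$ variables, and finally hide its coordinates.

### D.1 A convexity lemma

For $\xi\in\mathbf R$, let $\hat\xi$ be its projection onto $[0,1/9]$, and put
$$\sigma(\xi)=\sqrt3\tanh\big((\xi-\hat\xi)/\sqrt3\big).$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(\xi)=\hat\xi+\sigma(\xi)$. Then $\varphi(\xi)=\xi^2/2$ on $[0,1/9]$, and
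$$|\sigma|<\sqrt3,\qquad\varphi''=1-\sigma^2/3,\qquad\varphi'''=-\tfrac23\sigma\varphi''.$$

**Lemma 2.** *Let $\delta_1,\dots,\delta_J\in[1/41,1/9]$. On $\mathbf R^J$, define*
$$P=\sum_t\varphi(\xi_t),\qquad Q=P-\sum_t(\delta_t\xi_t-\delta_t^2/2),\qquad R=1-\tfrac12e^{-P}-\tfrac12e^{-Q}.$$
*Then $P,Q\ge0$, $R\ge1/3$, and $P+\log R$ is convex.*

*Proof.* For $\delta\in[0,1/9]$, the convex function $\chi(\xi)=\varphi(\xi)-\delta\xi+\delta^2/2$ has minimum zero at $\delta$. Thus $P,Q\ge0$. Minimizing coordinatewise gives $P+Q\ge\sum_t\delta_t^2/4\ge10$. So $\max(P,Q)\ge5$, and $R\ge1/3$.

Put $Y=(\chi')^2/\varphi''$. Then $Y'=2\chi'+\frac23\sigma Y$ and $|\sigma|\le|\chi'|$, so $|(\log(3+Y))'|\le\frac23|\chi'|$. Integrating from $\delta$ gives
$$Y\le\Phi(\chi),\qquad\text{where }\ \Phi(x)=3(e^{2x/3}-1).$$

Now differentiate along any line in $\mathbf R^J$, and write $H=P''=Q''\ge0$. Cauchy–Schwarz and superadditivity of $\Phi$ give
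$$(P')^2\le H\Phi(P),\qquad(Q')^2\le H\Phi(Q).$$
Let $p=e^{-P}/2$, $q=e^{-Q}/2$ and $S=p(P')^2+q(Q')^2$. Since $(pP'+qQ')^2\le(1-R)S$,
$$(P+\log R)''=\frac{H-S}R-\frac{(pP'+qQ')^2}{R^2}\ge\frac{RH-S}{R^2}.$$
It suffices to show that $p\Phi(P)+q\Phi(Q)\le R$. This is equivalent to $\psi(P)+\psi(Q)\le2$, where $\psi(x)=3e^{-x/3}-2e^{-x}$. The maximum of $\psi$ is $\sqrt2$, and for $x\ge5$ we have $\psi(x)\le3e^{-5/3}<2-\sqrt2$. ∎

### D.2 The hard function

For $\alpha\in\mathbf R^T$, put
$$s_t=\sum_{i\ge t}\alpha_i,\qquad\ell_t=h_t-d_ts_t.$$
We also use the invertible change of coordinates
$$y_t=s_t-\frac{d_{t+1}}{d_t}s_{t+1}=\alpha_t+\beta_ts_{t+1}\quad(t<T),\qquad y_T=s_T.$$
Note that $\ell_{t+1}-\ell_t=d_ty_t-d_t^2/(2\kappa_t)$ and $d_1s_1=\sum_td_ty_t$.

**Lemma 3.** *There are a constant $h$ and a convex, coordinatewise nondecreasing, Lipschitz function $W$ such that $F(\alpha)=h-d_1s_1+W(y)$ has these properties.*

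1. *$F$ is 1-smooth in $\|\alpha\|_1$.*
2. *If $y_i\le0$ for all $i>t$, then $W(y)=W(y_1,\dots,y_t,0,\dots,0)$.*
3. *$F\ge\max(0,\epsilon-d_T\alpha_T)$, and $F(e_T)\le\epsilon^3$.*

*Proof.* **Construction** Divide the indices $t<T$ into phases according to $4^j\le\bar t<4^{j+1}$. Each phase splits into consecutive blocks of $J$ indices. We define one function per phase, working backward.

The terminal function $V_{\rm end}$ is the convolution of $\max(0,h_T-d_T\alpha_T)$, in the variable $\alpha_T$, with the triangular probability density on $[-d_T,d_T]$. It is convex and $C^2$. Its second derivative is at most 1, and its slope is at most $d_T$ in absolute value. It dominates $\max(0,\ell_T)$, with equality at $\alpha_T=0$ and $\alpha_T=1$ by (12).

Consider phase $j$, and let $V^+$ be the function of the next phase, or $V_{\rm end}$ for the last phase. Put
$$\gamma=(4^j/20)^2,\qquad\xi_t=\sqrt{\gamma\kappa_t}\,y_t,\qquad\delta_t=d_t\sqrt{\gamma/\kappa_t}.$$
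By (12), $\delta_t\in[1/41,1/9]$. Also $\gamma(\ell_{t+1}-\ell_t)=\delta_t\xi_t-\delta_t^2/2$.

Let the blocks start at $t(1),\dots,t(B)$, and let $t(B+1)$ be the first index after the phase. Let $P_b,Q_b,R_b$ be the functions of Lemma 2 for block $b$. Set
$$X_b=\gamma\ell_{t(b)},\qquad Y_b=X_b+P_b=X_{b+1}+Q_b.$$
The function of this phase is $V=\gamma^{-1}\log Z$, where
$$Z=e^{X_1}+\sum_{b=1}^B\big(e^{Y_b}-e^{X_b}\big)+\tfrac12\big(e^{\gamma V^+}-e^{X_{B+1}}\big). \tag{15}$$
It depends only on the $\alpha_i$ with $i\ge t(1)$.

**Convexity** Regrouping (15) gives
$$Z=\tfrac12e^{X_1}+\sum_{b=1}^Be^{Y_b}R_b+\tfrac12e^{\gamma V^+}. \tag{16}$$
By Lemma 2 and induction, every summand is positive and log-convex. Hence $V$ is convex and $C^2$. Moreover,
$$\sum_be^{Y_b}\le3\big(Z-\tfrac12e^{\gamma V^+}\big). \tag{17}$$

**Truncation** Regard $V-\ell_{t(1)}$ as a function of $y$. We claim that it vanishes at zero and does not increase when a final segment of $y$ is set to zero. In particular, it is nonnegative.

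The corresponding statement holds for $V_{\rm end}-\ell_T$. For the induction step, (15) gives
$$e^{\gamma(V-\ell_{t(1)})}=1+\sum_be^{X_b-X_1}(e^{P_b}-1)+\tfrac12e^{X_{B+1}-X_1}\big(e^{\gamma(V^+-\ell_{t(B+1)})}-1\big).$$
All terms are nonnegative, and $X_b-X_1$ depends only on the $y_t$ with $t<t(b)$. After truncation, each term either becomes zero, or keeps its exponential prefactor while its other factor does not increase. This proves the claim.

**Curvature** We prove by backward induction that, for every $i$,
$$\partial_i^2V\le1,\qquad|\partial_iV|\le2/\sqrt\gamma, \tag{18}$$
where $\partial_i=\partial/\partial\alpha_i$. Both bounds are trivial if $i$ precedes the phase.

For differentiation along a line and any number $\nu$, define the linear operator $\mathcal Du=u''-2\nu u'+\nu^2u$. Then
$$(\log Z)''\le\frac{\mathcal DZ}Z,\qquad\mathcal De^A=e^A\big(A''+(A'-\nu)^2\big).$$

*Case 1: $i$ lies in block $b$.* Differentiate along $e_i/\sqrt{\gamma\kappa_i}$. Then $\xi_i'=1$. For other $t$ in the phase, $\xi_t'=O(4^{-j})$ if $t<i$, and $\xi_t'=0$ if $t>i$. Every $X_a'$ lies in $[-1/9,0]$. Rewrite (15) as
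$$Z=\sum_{a<b}\big(e^{Y_a}-e^{X_{a+1}}\big)+e^{Y_b}+Z_>. \tag{19}$$
Here $Z_>$ consists of the terms of (15) for blocks after $b$, together with its last term. All terms of (19) are nonnegative, and $Z_>$ does not depend on $\alpha_i$.

For $a<b$, we have $Y_a'=X_{a+1}'+O(4^{-j})$ and $Y_a''=O(4^{-j})$. So for bounded $\nu$,
$$\mathcal D\big(e^{Y_a}-e^{X_{a+1}}\big)=\big(e^{Y_a}-e^{X_{a+1}}\big)(X_{a+1}'-\nu)^2+O(4^{-j})e^{Y_a}. \tag{20}$$
At the point under consideration, put
$$\sigma=\sigma(\xi_i),\qquad m=X_b'+\hat\xi_i\in[-\tfrac19,\tfrac19],\qquad w=e^{Y_b}/Z\in[0,1].$$
Then $Y_b'=m+\sigma+O(4^{-j})$ and $Y_b''=1-\sigma^2/3+O(4^{-j})$. Choose $\nu=m+w\sigma$. Every number in $[-1/9,0]$ is within $w|\sigma|+2/9$ of $\nu$. Hence (17), (19) and (20) give
$$(\log Z)''\le w\Big(1-\frac{\sigma^2}3+(1-w)^2\sigma^2\Big)+(1-w)\Big(w|\sigma|+\frac29\Big)^2+O(4^{-j}).$$
Without the error term, the right side equals
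$$\Big[w\Big(1-\frac{\sigma^2}3\Big)+w(1-w)\sigma^2\Big]+(1-w)\Big(\frac49w|\sigma|+\frac4{81}\Big).$$
The square bracket is affine in $\sigma^2\in[0,3]$, so it is at most $\max\{w,3w(1-w)\}$. The remaining term is at most $(1-w)(0.77w+0.05)$. The total is at most 1, because $0.77+0.05<1$ and $3.77/4+0.05<1$. By (12), for large $M$,
$$\partial_i^2V=\kappa_i(\log Z)''\le\kappa_i\big(1+O(4^{-j})\big)\le1.$$
Differentiating (19) once and using (17) gives $|(\log Z)'|\le\sqrt3+1/9+O(4^{-j})\le2$. This implies the slope bound in (18).

*Case 2: $i$ follows the phase.* Differentiate along $e_i/\sqrt\gamma$, and write
$$Z=\sum_{a\le B}\big(e^{Y_a}-e^{X_{a+1}}\big)+\tfrac12e^{X_{B+1}}+\tfrac12e^{\gamma V^+}.$$
Again all terms are nonnegative, every $X_a'$ lies in $[-1/9,0]$, and (20) holds.

Put $\nu=(\gamma V^+)'$ and $w=e^{\gamma V^+}/(2Z)$. The next phase has parameter $16\gamma$, so induction gives $|\nu|\le1/2$ and $(\gamma V^+)''\le1$. These bounds also hold when $V^+=V_{\rm end}$. By (17),
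$$\partial_i^2V=(\log Z)''\le w+(1-w)\Big[\big(\tfrac12+\tfrac19\big)^2+O(4^{-j})\Big]\le1.$$
Similarly, $|(\log Z)'|\le1/2+O(4^{-j})$. This completes the proof of (18). By Fact 2, $V$ is 1-smooth in the $\ell_1$ norm.

**Values** Put $\eta_j=(\log2)/\gamma$. By (16), $V+\eta_j\ge V^+$. Since $V_{\rm end}\ge0$, applying this to the later phases shows that $\gamma V^+\ge-1$.

At $\alpha=e_T$ we have $y_t=\beta_t$ for $t<T$. So (12) gives $P_b=O(1)$ and $X_b\le-\mu/4000$. Since $Z\le\frac12e^{\gamma V^+}+\sum_be^{Y_b}$, at this point
$$V+\eta_j\le V^++O\big(Be^{-\mu/4000}\big).$$
Let $F_0$ be the function of the first phase plus $\sum_j\eta_j$. Then
$$F_0\ge\max(0,\ell_T),\qquad F_0(e_T)\le O\big(Te^{-\mu/4000}\big)\le\epsilon^3.$$

**Monotonicity** Put $h=h_1+\sum_j\eta_j$, write $F_0=h-d_1s_1+W_0(y)$, and define
$$W(y)=\inf_{y'\ge y}W_0(y').$$
This function is finite, convex, nondecreasing and Lipschitz. Its conjugate is the restriction of $W_0^*$ to the nonnegative orthant. So Fact 1, in the norm $y\mapsto\|\alpha\|_1$, gives property 1.

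Suppose that $y_i\le0$ for $i>t$. For every $y'\ge y$, truncation gives
$$W_0(y')\ge W_0(y_1',\dots,y_t',0,\dots,0)\ge W(y_1,\dots,y_t,0,\dots,0).$$
Together with monotonicity, this proves property 2.

Finally, the bounds $F_0\ge0$ and $F_0\ge\ell_T$ say that $W_0$ dominates
$$\sum_{t\le T}d_ty_t-h\qquad\text{and}\qquad\sum_{t<T}d_ty_t+\epsilon-h.$$
Both functions are nondecreasing, so $W$ dominates them too. Since $W\le W_0$, property 3 follows. ∎

### D.3 Hiding the coordinates

Index the coordinates of $\mathbf R^n$ by $[N]^{T-1}$. For a word $\nu$ of length at most $T-1$, let $z_\nu(x)$ be the sum of the coordinates with prefix $\nu$. Then $\|z(x)\|_2\le\sqrt T\|x\|_1$.

For $\omega\in[N]^{T-1}$, set $s_t(x)=z_{\omega(t-1)}(x)$. This determines $\alpha(x)$ and $y(x)$. The $\alpha_t(x)$ are sums over disjoint sets of coordinates, so $\|\alpha(x)\|_1\le\|x\|_1$. Also $\alpha(e_\omega)=e_T$.

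Let $\Lambda=1+\sup\|\nabla W\|_1$, let $\tau>0$ be sufficiently small in terms of $k$, and define
$$r(x)=\tau\sqrt{1+\|z(x)\|_2^2},$$
$$f_\omega(x)=h-d_1\mathbf1^\top x+W\big(y(x)-r(x)\mathbf1\big)+\Lambda r(x)+\frac\epsilon2(\mathbf1^\top x-1)^2.$$

The function $W(y-r\mathbf1)+\Lambda r$ is jointly convex in $(y,r)$ and nondecreasing in $r$. Hence $f_\omega$ is convex.

In the $\ell_1$ norm, $r(\cdot)$ is $\tau\sqrt T$-Lipschitz and $\tau T$-smooth. The gradient of $W$ is bounded and Lipschitz, with constants depending only on $k$. By the chain rule and property 1, $f_\omega$ is $(1+\epsilon+C(k)\tau)$-smooth, where $C(k)$ is independent of $N$. For small $\tau$, it is therefore $(1+2\epsilon)$-smooth.

Property 3 and the choice of $\Lambda$ give
$$f_\omega(x)\ge\max\big(0,\epsilon-d_T\alpha_T(x)\big)+r(x)+\frac\epsilon2(\mathbf1^\top x-1)^2, \tag{21}$$
$$f_\omega(e_\omega)\le\epsilon^3+\Lambda\tau\sqrt{1+T}\le2\epsilon^3.$$
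So the instance on $\mathbf R^n_+$ is admissible, with $p^\star\le2\epsilon^3$ and $\|x^\star\|_1\le1+2\epsilon$.

Take $\zeta=\tau/2$. If $x$ is $t$-blind, then $|s_i(x)|<r(x)/2$ for all $i>t$. Hence $y_i(x)-r(x)<0$ for all $i>t$, and these strict inequalities persist near $x$. By property 2, we may replace the last $T-t$ arguments of $W$ by zero in a neighborhood of $x$. The resulting function depends on $\omega$ only through $\omega(t)$, so Lemma 1 applies.

For large $N$, the output $x$ is thus $(k+1)$-blind with probability at least $0.99$. Since $T\ge k+2$, this implies $|\alpha_T(x)|\le r(x)$. Then (21) gives $f_\omega(x)\ge\epsilon$, which proves (13). ∎

**Remark** CD itself needs no hidden coordinates. Run it on $F(\alpha)+\frac\epsilon2(s_1-1)^2$ over $\mathbf R_+^T$, breaking ties in (2) by the smallest index. If an iterate is supported on the first $t$ coordinates, property 2 makes all later partial derivatives equal. Each iteration therefore adds at most the next coordinate, even with exact line searches and full minimization over the directions found. Property 3 then gives (13) in dimension $T=k+O(1)$.
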